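# THE LONGEST RUNS OF THE TREE ALGORITHM FOR WEIGHTED STABLE SETS IN BIPARTITE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frahling and Faigle compute a maximum weight stable set in a bipartite graph by exchanging edges of a spanning tree. They prove that $O(Kn^2)$ iterations suffice for $n$ nodes and integer weights at most $K$. We study the longest run, taken over all initial trees and pivot choices. Their bound is attained for every $1\le K\le 2^{n/20}$. It is also attained, with high probability, on random graphs of constant density with uniform random weights, if $32\le K\le n/\log^2 n$. For large random weights the dependence on $K$ stops. On random graphs whose average degree $d$ exceeds a large constant, the longest run grows linearly in $K$, up to a factor $O(n^2)$, until it levels off at $2^{\Theta(\sqrt{n\log d})}$.

**Key words.** Bipartite graph, stable set, tree algorithm, lower bound, random instance, smoothed analysis

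**AMS subject classifications.** 05C85, 05C80, 68Q25, 90C27

## 1. Introduction.

A stable set of maximal weight in a bipartite graph is usually obtained from a minimum cut. Frahling and Faigle [6] proposed a different method, modelled on the closure algorithm of Lerchs and Grossmann [8] (see also Hochbaum [7]). It solves the problem on a spanning tree, brings in an edge that this solution violates, removes another edge, and repeats. For weights in $\{1,\dots,K\}$ they prove a bound of $O(Kn^2)$ iterations, and hence of $O(Kn^4)$ time. On random instances they observe much better behavior.

We ask how far a better analysis could lower the bound, either in the worst case or on those random instances. Let $\Lambda$ be the largest number of iterations over all initial trees and all admissible choices. This is the quantity bounded in [6].

In the worst case no improvement is possible: $\Lambda$ can be of order $Kn^2$ for every $1\le K\le 2^{n/20}$ (Theorem 4.2). Randomness does not help while the weights are small. If the edge density is constant and $32\le K\le n/\log^2n$, then almost every instance has $\Lambda=\Theta(Kn^2)$ (Theorem 4.3). This covers the distributions of the dense tests in [6], where $K=100$.

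For large random weights the bound can be improved, and we find the right order of the exponent. On a random graph whose average degree $d$ is at least a large absolute constant, and for $K\ge 500$, we have with high probability

$$\min\{K/500,\;2^{\Omega(\sqrt{n\log d})}\}\;\le\;\Lambda\;\le\;O(n^2)\cdot\min\{K,\;2^{O(\sqrt{n\log d})}\}$$

(Theorem 5.5). The upper bound holds on every graph with at most $dn$ edges. It extends to independent weights with bounded probability densities (Theorem 5.1).

All our long runs take the first violated edge of a fixed list and leave no choice for the deleted edge. The initial tree and the list are chosen with knowledge of the weights.

We know of no published lower bound for this algorithm. The counter in §3 is a variant of Zadeh's example for minimum cost flows [12], which Disser and Skutella [5] also adapted. Driving flow back and forth through one subnetwork is likewise an idea of Zadeh [11]. Cornelissen and Manthey [3] gave a smoothed lower bound for the network simplex method on a specially built network with random costs. Closest to §5 is the work of Michel and Scott [10]. They use Lueker's theorem on random subset sums [9] to supply the weights of a counter, and obtain $2^{\Omega(\sqrt n)}$ steps of 3-FLIP for Max-Cut on a specially built graph. Here the graph is random as well. To gain the factor $\log d$, many subset sums must draw on a common pool of nodes, which requires a failure probability $e^{-\Omega(n)}$. Our upper bound uses a union bound over sequences of small improvements, as is usual in smoothed analysis (see [2]).

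We fix notation in §2 and build the counter in §3. The bound $Kn^2$ is the subject of §4, and large random weights that of §5.

## 2. Tree solutions and flows.

### 2.1. Definitions.

Let $G=(V,E)$ be a connected bipartite graph with sides $A$ and $B$, with $n$ nodes and positive weights $c$. Stable sets are compared by weight, and in case of a tie by their number of nodes in $A$. The *tree solution* of a spanning tree $T$ is the unique best stable set $M$ of $T$. An edge is *violated* if both of its ends lie in $M$, and *idle* if neither does. An *iteration* adds a violated edge to $T$ and deletes an idle edge of the resulting circuit.

Every iteration makes the tree solution strictly worse [6, §3.2]. So no tree solution occurs twice, and $\Lambda=O(Kn^2)$ for weights in $\{1,\dots,K\}$. For a disconnected graph, $\Lambda$ denotes the maximum over its components.

A *list run* is a sequence of iterations in which the entering edge is always the first violated edge in a fixed ordering of $E$, and every circuit has only one idle edge.

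**Lemma 2.1.** *Let a connected subgraph $G_0$ of $G$ have a list run of length $N$ during which the node $u$ is never in the tree solution. If $G-V(G_0)$ is connected and contains a neighbor of $u$, then $G$ has a list run of length $N$.*

*Proof.* Add a spanning tree of $G-V(G_0)$ and an edge from it to $u$, and list the edges of $G_0$ first. The union of the two tree solutions is stable, and it is optimal even without the joining edge. So the iterations are unchanged. □

The *random instance* $\mathcal G(n,d,K)$ has $n/2$ nodes on each side. Every pair in $A\times B$ is an edge with probability $2d/n$, and every weight is uniform on $\{1,\dots,K\}$, all independently. Both $d$ and $K$ may depend on $n$. We write w.h.p. for "with probability tending to 1 as $n\to\infty$". Logarithms are binary.

### 2.2. Flows on a tree.

A *flow* on $T$ assigns values $y_e\ge0$ to its edges so that every *slack* $\mathrm{sl}(v)=c(v)-\sum_{e\ni v}y_e$ is nonnegative. For every stable set $M$ of $T$,

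$$c(V\setminus M)=\sum_e y_e+\sum_{v\notin M}\mathrm{sl}(v)+\sum_{e\cap M=\emptyset}y_e .$$

By the max-flow min-cut theorem, the maximum of $\sum y_e$ equals the minimum of $c(V\setminus M)$. This gives the usual criterion.

**(2.1)** *A flow $y$ and a stable set $M$ both have maximum value if and only if $M$ contains every node with positive slack and exactly one end of every edge with $y_e>0$.*

## 3. A counter.

### 3.1. Closed sets.

It is convenient to work in a directed graph $H$ with real node weights $w$. Given a spanning tree $T$ of $H$, call a node set *closed* if no arc of $T$ leaves it. The closed sets of maximum weight are closed under intersection. Let $S(T)$ be the smallest one. A *pivot* adds an arc that leaves $S(T)$ and deletes an arc of the circuit that enters $S(T)$. List runs are defined as before.

The graph $G$ is an example. Direct its edges from $B$ to $A$, and put $w=c$ on $B$ and $w=-c$ on $A$. A stable set $M$ corresponds to the closed set $(M\cap B)\cup(A\setminus M)$ of weight $c(M)-c(A)$. Iterations are then exactly pivots.

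For values $x\ge 0$ on the arcs of $T$, let the *excess* $\mathrm{ex}(v)$ be $w(v)$ minus the net outflow at $v$. Every closed set $S$ satisfies

$$w(S)=\mathrm{ex}(S)-x(\text{arcs entering }S). \tag{3.1}$$

Let $Z$ be the set of nodes that can be reached from nodes of positive excess, moving forward on arcs of $T$ and backward on arcs with $x>0$. We call $x$ a *certificate* if $Z$ contains no node of negative excess. In this case (3.1) shows that $S(T)=Z$. The *load* of $x$ is the maximum over all nodes $v$ of $|w(v)|+x(\text{arcs at }v)$.

### 3.2. Blocks.

The *balance* of $X\subseteq V$ is $\mathrm{bal}(X)=c(X\cap B)-c(X\cap A)$. A *$\delta$-block* is a subtree $X$ of $G$ with at least one edge, together with edge values $y_e\ge\delta$, such that $c(u)=\sum_{e\ni u}y_e$ holds at all of its nodes except possibly one. The discrepancy at that node is $\pm\mathrm{bal}(X)$.

A *model* of $(H,w)$ consists of disjoint $\delta$-blocks $X_v$ with $\mathrm{bal}(X_v)=w(v)$ and, for every arc $u\to v$, an edge between $X_u\cap B$ and $X_v\cap A$. A spanning tree $T$ of $H$ gives a spanning tree $\hat T$ of the model. For $S\subseteq V(H)$, let $M_S$ consist of $X_v\cap B$ for $v\in S$ and $X_v\cap A$ for $v\notin S$.

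**Lemma 3.1.** *If $T$ has a certificate of load less than $\delta/2$, then the tree solution of $\hat T$ is $M_{S(T)}$. Hence a list run of pivots through such trees gives a list run of the same length in the model.*

*Proof.* Give the edges that represent arcs their values $x$. In $X_v$ prescribe slack $|\mathrm{ex}(v)|$ at one node, chosen in $B$ if $\mathrm{ex}(v)\ge0$ and in $A$ otherwise, and slack zero elsewhere. The amounts that remain to be carried by the edges of $X_v$ have equal totals on the two sides. Since $X_v$ is a tree, they determine its edge values. These differ from the values $y_e$ by at most

$$|w(v)|+x(\text{arcs at }v)+|\mathrm{ex}(v)|<\delta .$$

We thus have a flow on $\hat T$ that is positive on all block edges, and it satisfies (2.1) together with $M_{S(T)}$.

By (2.1) again, every maximum weight stable set contains exactly one end of each block edge. It is therefore $M_S$ for a closed set $S$. Now $c(M_S)-w(S)$ is constant, and $|M_S\cap A|$ decreases when $S$ grows. So the tree solution is $M_{S(T)}$.

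Finally, the edge of an arc is violated exactly if the arc leaves $S(T)$, and idle exactly if it enters $S(T)$. Block edges are neither. □

### 3.3. The counter.

Let $L\ge1$. The counter has nodes $o=p_0=q_0$ and $p_i,q_i$ for $1\le i\le L$. The weights are

$$w(o)=-1,\qquad w(p_i)=2^i,\qquad w(q_i)=-2^i .$$

Put $J_i=[1-2^i,\,2^i]$. For $z\in J_L$ define

$$z_L=z,\qquad z_{i-1}=2^{i-1}-\mathrm{dist}(z_i,[0,1]),$$

so that $z_i\in J_i$ for all $i$. There are four arcs of each *level* $i=1,\dots,L$. They carry the following values $x(z)$, where $t^+=\max\{t,0\}$.

| arc | $p_{i-1}\to p_i$ | $p_i\to q_{i-1}$ | $q_i\to q_{i-1}$ | $p_{i-1}\to q_i$ |
|---|---|---|---|---|
| value | $(-z_i)^+$ | $z_i^+$ | $(1-z_i)^+$ | $(z_i-1)^+$ |

We list the arcs by increasing level. The $2^{L+1}-2$ integers in the interior of $J_L$ are called *breakpoints*.

**Lemma 3.2.**

(i) *The net outflow of $x(z)$ is $z$ at $p_L$, is $1-z$ at $q_L$, and is $w(v)$ at every other node $v$.*

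(ii) *Away from breakpoints, the support of $x(z)$ is a spanning tree. It changes only at breakpoints.*

(iii) *At a breakpoint, the support is a forest with two components $P\ni p_L$ and $Q\ni q_L$. Among the arcs between them, exactly two have the lowest level: an arc $e$ from $P$ to $Q$ and an arc $f$ from $Q$ to $P$. The forest is completed by $f$ just below the breakpoint and by $e$ just above it.*

(iv) *At $2^{L-1}$ breakpoints we have $z_1=0$. There $e$ and $f$ are the two arcs between $o$ and $p_1$.*

*Proof.* Put $\Delta_i=\mathrm{dist}(z_i,[0,1])$. The arcs of level $i$ take a net amount $z_i$ out of $p_i$ and $1-z_i$ out of $q_i$. They take $\Delta_i$ out of $p_{i-1}$ and bring $1+\Delta_i$ into $q_{i-1}$. Since $z_{i-1}+\Delta_i=2^{i-1}$, this proves (i).

If $z_i$ lies in $[0,1]$ or is an end of $J_i$, then $z_{i-1}$ is an end of $J_{i-1}$. Otherwise $z_{i-1}$ is interior to $J_{i-1}$, and it is an integer exactly if $z_i$ is. The interior integers of $J_1$ are $0$ and $1$. Hence $z_i\in\{0,1\}$ for exactly one $i\ge1$ if $z$ is a breakpoint, and for none otherwise.

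The node $p_i$ has exactly one positive arc of level $i$ unless $z_i=0$. The same holds for $q_i$ unless $z_i=1$. Together with continuity, this gives (ii).

At a breakpoint exactly one node $v\in\{p_i,q_i\}$ lacks such an arc. One component consists of $v$ and nodes of higher level. So the two arcs of level $i$ at $v$ are the only arcs of level at most $i$ between the components. Near the breakpoint $z_i$ has slope $\pm1$ in $z$. Thus one of these arcs is positive below the breakpoint and the other above it. In particular, the net outflow of the component of $p_L$ is not constant. By (i), this component does not contain $q_L$, and its net outflow increases with $z$. This proves (iii).

Every interior point of $J_{i-1}$ has two preimages, both interior to $J_i$. This gives (iv). □

**Lemma 3.3.** *Let $\lambda>0$ and $\sum_v|w'(v)-\lambda w(v)|<\lambda$. With the weights $w'$, the counter has a list run of $2^{L+1}-2$ pivots during which $p_L\in S(T)$. Every tree has a certificate of load less than $12\cdot2^L\lambda$.*

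*Proof.* First use the weights $w$. Let $z$ be a breakpoint and $T$ the tree just below it. The excess of $x(z)$ is positive at $p_L$, negative at $q_L$ and zero elsewhere. By (3.1), $P$ is the only closed set of maximum weight. Every other closed set is lighter by at least 1, so $S(T)=P$ also for $w'$. The first arc leaving $P$ is $e$, and $f$ is the only tree arc entering $P$. The pivot therefore produces the tree just above $z$.

For a certificate, take a maximum flow along $T$ from the supplies $(w')^+$ to the demands $(-w')^+$. It decomposes into paths, so its load is at most $3\sum|w'(v)|$. Since $\sum|w(v)|=2^{L+2}-3$, this is less than $12\cdot 2^L\lambda$. □

## 4. The bound $O(Kn^2)$ is attained.

### 4.1. Repeating the counter.

We gain one factor $n$ by slowing the counter down, and another by running it back and forth. Let $F=2^{L+1}-1$ be the length of $J_L$. The digraph $H(L,h,r)$ arises from the counter as follows.

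- Replace the two arcs between $o$ and $p_1$ by a chain of $h$ links. Each link is a pair of opposite arcs of level 1, and the inner nodes have weight 0. The flow of $x(z)$ between $o$ and $p_1$ now follows the chain.
- Reset $w(p_L)=1-2^L$ and $w(q_L)=2^L$. Write $\tau_0=p_L$ and $\sigma_0=q_L$.
- For $k=1,\dots,r+1$ add a node $\sigma_k$ of weight $F$ and a node $\tau_k$ of weight $-F$. Add the *working arcs* $\sigma_k\to\tau_{k-1}$ and $\sigma_{k-1}\to\tau_k$ of index $k$. Add also their reversals, the *parking arcs* of index $k$.

The list has the counter arcs by level, then the working arcs in the order given, then the parking arcs. There are $2L+h+2r+2$ nodes.

**Lemma 4.1.** *$H(L,h,r)$ has a list run of at least $rh\,2^{L-1}$ pivots, with certificates of load at most $2^{L+2}$, during which $\sigma_{r+1}\in S(T)$.*

*Proof.* The run consists of sweeps $k=1,\dots,r$. Before sweep $k$, let $z=1-2^L$ if $k$ is odd and $z=2^L$ if $k$ is even. The tree consists of the support of $x(z)$, the working arcs of index less than $k$, and the parking arcs of index at least $k$. Extend $x(z)$ by the value $F$ on the working arcs of index $j<k$ with $j\not\equiv k \pmod 2$, and by zero on the other new arcs.

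The excess is then $F$ at $\sigma_j$ and $-F$ at $\tau_j$ for $j\ge k$, and zero elsewhere. No tree arc leaves such a $\sigma_j$ or enters such a $\tau_j$. Hence $S(T)=\{\sigma_k,\dots,\sigma_{r+1}\}$, and the first pivot replaces the reversal of $\sigma_k\to\tau_{k-1}$ by this arc.

The tree path from $\sigma_k$ to $\sigma_{k-1}$ now passes through the counter, where all tree arcs are positive. It uses the working arcs of index $j\equiv k$ forward. It uses the others, which carry $F$, backward. So $S(T)$ contains the whole counter and $\sigma_{k-1}$, but not $\tau_k$. The second pivot brings in $\sigma_{k-1}\to\tau_k$ and deletes its reversal.

Now send $t$ units from $\sigma_k$ to $\tau_k$, with $t$ growing from $0$ to $F$, and let $z$ move by $t$ toward the other end of $J_L$. For $0<t<F$ all working arcs of index at most $k$ are positive. At each breakpoint the flow is a certificate for the current tree. Its set $Z$ meets the counter in $P$ if $z$ increases, and in $Q$ if $z$ decreases.

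If $z_1\ne0$, the next pivot exchanges $e$ and $f$, by Lemma 3.2(iii). If $z_1=0$, all $h$ tree arcs of the chain have value zero and point toward $Z$. Each pivot then reverses the first of them and, until the chain is fully reversed, adds one node to $Z$. This takes $h$ pivots, and it happens $2^{L-1}$ times. At $t=F$ we have reached the state before sweep $k+1$.

At $\sigma_j$ and $\tau_j$ with $j\ge1$, the absolute weight and the total arc value are each at most $F$. At a counter node they are at most $2^L$ and $3\cdot 2^L$. This bounds the load. □

### 4.2. Worst-case instances.

**Theorem 4.2.** *Let $n$ be large and $1\le K\le2^{n/20}$. The maximum of $\Lambda$ over connected bipartite graphs with $n$ nodes and weights in $\{1,\dots,K\}$ is $\Theta(Kn^2)$. The lower bound is attained by a list run.*

*Proof.* Put $h=r=\lfloor n/10\rfloor$.

Suppose first that $K\ge32$, and let $L=\lfloor\log K\rfloor-4$. Represent each node $v$ of $H(L,h,r)$ by a single edge whose ends have weights $\lfloor K/2\rfloor+1$ and $\lfloor K/2\rfloor+1+|w(v)|$. Put the heavier end in $B$ if $w(v)>0$, and in $A$ otherwise. Since $|w(v)|\le K/8$, these weights are at most $K$. The edges are $\delta$-blocks with $\delta>K/2\ge2^{L+3}$. Lemmas 3.1 and 4.1 give at least $rhK/64$ iterations. The $A$-node of the block of $\sigma_{r+1}$ is never in the tree solution.

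For $K<32$ it suffices to use unit weights. Take a ladder with rungs $a_ib_i$ for $0\le i\le h$ and crossing edges $b_ia_{i+1}$ and $b_{i+1}a_i$. For $k=1,\dots,r+1$ take an edge $\alpha_k\beta_k$, with $\alpha_k\in A$. Attach leaves $\sigma_k,\sigma_k'$ to $\alpha_k$ and leaves $\tau_k,\tau_k'$ to $\beta_k$. Let $j(k)=0$ for odd $k$ and $j(k)=h$ for even $k$.

The initial tree consists of these double stars, the rungs, the edges $b_{i+1}a_i$ and the edges $\alpha_kb_{j(k)}$. The list begins with the crossing edges, followed by the new edges $\sigma_ka_{j(k)}$ and $\sigma_k\tau_k$ for $k=1,2,\dots$. Direct all edges from $B$ to $A$. The certificate is the matching formed by the rungs and the edges $\alpha_k\sigma_k'$ and $\beta_k\tau_k'$.

At the start of round $k$, the set $Z$ consists of $\sigma_i,\sigma_i',\alpha_i$ for $i\ge k$, and the crossing edges of the tree point toward rung $j(k)$. The round has three parts.

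1. The edge $\sigma_ka_{j(k)}$ replaces $\alpha_kb_{j(k)}$, and rung $j(k)$ joins $Z$.
2. In $h$ iterations the crossing edges are replaced one by one by the opposite ones. Each iteration adds the next rung to $Z$.
3. The edge $\sigma_k\tau_k$ replaces $\alpha_k\beta_k$ and is added to the matching.

Each circuit has four edges, and only one of them enters $Z$. After the third part we are at the start of round $k+1$. The first $r$ rounds take more than $rh$ iterations, and $\alpha_{r+1}$ is never in the tree solution.

Both constructions use at most $0.8n+8$ nodes. Lemma 2.1 lets us add the remaining ones. □

The added nodes can be used to cover two details of the implementation in [6]. Let them form a complete bipartite graph with unit weights, spanned by a Hamiltonian path that starts in $A$. Its tree solution is its $A$-side, so its $\Theta(n^2)$ edges are never violated and may be listed first. If the list is scanned from its start in every iteration, the running time is then $\Theta(Kn^4)$, and $\Theta(n^4)$ in the unweighted case.

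The search heuristic of [6, §3.4.1] first inspects the edges at a fixed number of nodes in $A\cap M$. These are the nodes with the highest score, where the score of $v$ is at most $c(v)$ and equals $c(v)$ at a leaf other than the root. If this finds nothing, the first violated edge found is taken. For $K\ge2$, build the instance for $K-1$ and attach sufficiently many leaves of weight $K$ to one of the added $B$-nodes. The heuristic then inspects only these leaves. If its fallback search follows the list, it too needs $\Omega(Kn^2)$ iterations.

### 4.3. Dense random instances.

**Theorem 4.3.** *Fix $\eta>0$. Let $\eta n\le d\le n/2$ and $32\le K\le n/\log^2n$. Then w.h.p. $\mathcal G(n,d,K)$ has a list run of length $\Omega(Kd^2)$. Hence $\Lambda=\Theta(Kn^2)$.*

*Proof.* Since $d/K\ge\eta\log^2n$, the Chernoff bound and a union bound give the following w.h.p.

(a) Every node has at least $d/(2K)$ neighbors of each weight.

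(b) Any two sets of at least $d/(4K)$ nodes on opposite sides are joined by an edge.

Let $L=\lfloor\log K\rfloor-4$ and $h=r=\lfloor d/500\rfloor$. We find a model of $H(L,h,r)$ whose blocks are single edges. It uses at most $d/50$ nodes. Treat the nodes of $H(L,h,r)$ in the order $o$, the inner chain nodes, $p_1,q_1,\dots,p_L,q_L,\sigma_1,\tau_1,\sigma_2,\dots$. Each has at most one arc from an earlier node and at most one arc to an earlier node. So each end of a new block must be adjacent to at most one prescribed node.

Call a weight *crowded* if more than $d/(4K)$ used nodes have it. At most $0.08K$ weights are crowded, while $(K/2,3K/4]$ contains at least $K/4-1>0.16K$ integers. To place $v$, choose an integer $t$ in this interval such that neither $t$ nor $t+|w(v)|$ is crowded. By (a), there are at least $d/(4K)$ unused candidates of the required weight and adjacency for each end of the block. By (b), two of them are adjacent.

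The model gives at least $rhK/64$ iterations, as in Theorem 4.2. By (a), every node has at least $d/2-d/50$ unused neighbors. By (b), the unused nodes therefore induce a connected graph. Lemma 2.1 completes the proof. □

## 5. Large random weights.

In this section we divide all weights by $K$. We also allow $K=\infty$, meaning weights uniform on $(0,1]$.

### 5.1. An upper bound for all graphs.

Many iterations can make little progress only if many disjoint connected sets have almost zero balance. For random weights this is unlikely.

**Theorem 5.1.** *Let $G$ be a bipartite graph with $n$ nodes and at most $dn$ edges, where $d\ge1$. Put $k=\lceil\sqrt{n\log(4ed)}\,\rceil$ and let $\phi\ge1$. Suppose that the weights are independent and lie in $(0,1]$, and that each falls into any given interval of length $2^{-k}/\phi$ with probability at most $2^{-k}$. Then, with probability at least $1-2^{-n}$,*

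$$\Lambda\le 2\phi\, n^2\,4^k .$$

The hypothesis holds in particular if the weights have densities bounded by $\phi$.

*Proof.* Put $\varepsilon=2^{-k}/(2n\phi)$, and call $X$ *flat* if $|\mathrm{bal}(X)|\le n\varepsilon$. A family of $k$ disjoint nonempty connected sets is specified by a forest of $G$ and a choice of $k$ of its components. So there are at most

$$2^n\sum_{j\le n}\binom{|E|}{j}\le(2ed)^n$$

such families. The balances of disjoint sets are independent. Hence some family consists of flat sets with probability at most $(2ed)^n2^{-k^2}\le2^{-n}$. Assume that none does.

Consider a run with trees $T_t$ and tree solutions $M_t$. By (2.1), every maximum flow on $T_t$ vanishes on the deleted edge, so it is also a flow on $T_{t+1}$. It can be made maximum there by augmenting paths of total value $c(M_t)-c(M_{t+1})$. We thus obtain maximum flows $y^t$ such that, between times $t<t'$, no edge value and no slack changes by more than $c(M_t)-c(M_{t'})$.

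Cover $(0,n]$ by at most $4\phi n^22^k$ intervals of length $\varepsilon$. Fix one of them, and let $t$ be the first time at which $c(M_t)$ lies in it. Consider the components of the forest of edges with $y^t_e>\varepsilon$. These edges keep a positive value as long as $c(M_{t'})$ stays in the interval. By (2.1), $M_{t'}$ then meets every component $X$ in either $X\cap A$ or $X\cap B$.

If a node of $X$ has slack above $\varepsilon$ at time $t$, it belongs to all these $M_{t'}$, and the choice is fixed. Otherwise $X$ is flat. Indeed, its $|X|$ slacks are at most $\varepsilon$, and at most $n-|X|$ edges of $T_t$ leave it, each with value at most $\varepsilon$.

There are fewer than $k$ flat components. So the interval contains the weights of at most $2^{k-1}$ tree solutions. As no tree solution is repeated, the bound follows. □

### 5.2. Subset sums with many alternatives.

From now on $K\ge500$. Let $\mathbb D=\frac1K\mathbb Z$, and let $|Y|$ be the number of points of $Y\subseteq\mathbb D$ divided by $K$. For $K=\infty$, let $\mathbb D=\mathbb R$ with Lebesgue measure. Put $W=\mathbb D\cap[-\frac1{10},\frac1{10}]$, so that $|W|\ge0.198$.

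The next lemma adapts the volume growth argument of Lueker [9], in the form given by da Cunha et al. [4]. Each of $s$ steps now offers $D$ alternatives, and the failure probability is exponentially small in $sD$.

**Lemma 5.2.** *Let $s$ and $D$ exceed a suitable absolute constant. Let $\zeta_{t,j}$, for $t\le s$ and $j\le D$, be independent variables in $\mathbb D$ with $\Pr(\zeta_{t,j}\in Y)=|Y|$ for all measurable $Y\subseteq\mathbb D\cap[-\frac15,\frac15]$. Let $\theta\in W$ and $D^{-s/400}\le\rho\le\frac1{10}$. With probability at least $1-e^{-sD/200}$ there are choices $\zeta_t\in\{0,\zeta_{t,1},\dots,\zeta_{t,D}\}$ such that*

$$|\zeta_1+\dots+\zeta_t|\le\tfrac1{10}+\rho\ \text{ for all }t,\qquad|\zeta_1+\dots+\zeta_s-\theta|\le\rho .$$

*Proof.* Put $Y_0=\mathbb D\cap[-\rho,\rho]$, so that $|Y_0|\ge\rho$, and

$$Y_t=Y_{t-1}\cup\bigcup_j\big((Y_{t-1}+\zeta_{t,j})\cap W\big).$$

It suffices to show that $\theta\in Y_s$. Reveal the variables in lexicographic order, and let $Y'$ be the part of $Y_t$ known before $\zeta_{t,j}$ is revealed. Call $(t,j)$ a *success* in either of these cases:

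- $|Y_{t-1}|>\frac1{10}$ and $\theta\in Y_{t-1}+\zeta_{t,j}$;
- $|Y_{t-1}|\le\frac1{10}$, and either $|Y'|>\frac1{10}$ or the new shift adds measure at least $|Y_{t-1}|/24$ to $Y'$.

Each point of $W$ lies in $Y_{t-1}+\zeta_{t,j}$ with probability $|Y_{t-1}|$. If $|Y'|\le\frac1{10}$, the added measure therefore has expectation $|Y_{t-1}|\,|W\setminus Y'|\ge|Y_{t-1}|/12$, and it never exceeds $|Y_{t-1}|$. So in all cases a success has conditional probability at least $1/24$.

By the Chernoff bound, there are at least $sD/48$ successes with probability at least $1-e^{-sD/192}$. Then at least $s/96$ indices $t$ have $D/96$ or more successes each.

Suppose that $\theta\notin Y_s$. Then $|Y_{t-1}|\le\frac1{10}$ for all these indices. For all but the last of them we also have $|Y_t|\le\frac1{10}$, and hence

$$|Y_t|\ge(1+D/2304)\,|Y_{t-1}|\ge\sqrt D\,|Y_{t-1}| .$$

It follows that $\frac1{10}\ge\rho D^{(s/96-1)/2}\ge\rho D^{s/400}\ge1$, a contradiction. □

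### 5.3. Finding blocks.

Let $d_0\le d\le n/2$, where $d_0$ is a sufficiently large absolute constant. Put

$$s=2\big\lceil\sqrt{n/\log d}\,\big\rceil,\qquad D=\lceil d^{1/4}\rceil,\qquad m=\lceil n/\sqrt d\,\rceil .$$

Write the random graph as the union of two independent random graphs $G_1$ and $G_2$, each with edge probability at least $d/n$. Since $\binom nm^2e^{-m^2d/n}\to0$, the following holds w.h.p.

**(5.1)** *Any two sets of $m$ nodes on opposite sides are joined by an edge of $G_1$.*

We need long paths, and use the depth-first search argument of [1].

**Lemma 5.3.** *If (5.1) holds, then any $r$ nodes of $A$ and $r$ nodes of $B$ span a path in $G_1$ with at least $2r-4m$ nodes.*

*Proof.* Run a depth-first search on these nodes until the finished and the unvisited nodes are equally many. No edge joins these two sets, and the remaining nodes form a path. By (5.1), either the finished nodes of $A$ or the unvisited nodes of $B$ number fewer than $m$. The same holds with $A$ and $B$ exchanged.

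If the two small sets lie on the same side, the path contains more than $r-2m$ nodes of that side. Otherwise they make up all finished or all unvisited nodes, and fewer than $4m$ nodes are off the path. □

The next lemma finds a block of nearly prescribed balance, no matter which nodes have been used before.

**Lemma 5.4.** *There is an absolute constant $0<\varepsilon\le10^{-3}$ with the following property. Fix $\rho$ with $D^{-s/400}\le\rho\le\frac1{50}$, and fix at most $n$ targets $\xi\in\mathbb D$ with $|\xi|\le\frac1{20}$. Then w.h.p., for every target $\xi$ and every set $U$ of at most $\varepsilon n$ nodes, $G_1-U$ contains a $\frac1{10}$-block $X$ with $s$ nodes on each side and $|\mathrm{bal}(X)-\xi|\le\rho$.*

*Proof.* Reveal $G_1$ and the weights of $\lfloor n/4\rfloor$ fixed nodes on each side. Call these nodes *open* and the others *hidden*. Sort the open nodes into 50 classes according to the interval $(\frac{j-1}{50},\frac j{50}]$ that contains their weight. W.h.p. (5.1) holds and each class has at least $n/250$ nodes on each side. Assume this, and fix $U$ and $\xi$.

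*Stars.* By a *star* we mean an open center of weight above $0.98$, together with one open neighbor from each class and $D$ hidden neighbors. We choose greedily $r=\lfloor n/(4000D)\rfloor$ stars centered in $A$ and $r$ stars centered in $B$, all disjoint and avoiding $U$.

They use at most $n/1000$ nodes. So each class, and the set of hidden nodes, always has at least $n/500$ available nodes on each side. Split the available hidden nodes opposite to the next center into $D$ sets of size at least $m$. Together with the available parts of the classes on that side, this gives $D+50$ sets. By (5.1), fewer than $(D+50)m<n/500$ nodes lack a neighbor in one of them. Hence the next star exists.

By Lemma 5.3, the centers span a path with at least $2r-4m\ge r$ nodes. Cut it into $N=\lfloor r/s\rfloor$ segments of $s$ nodes. For large $n$ we have $NsD\ge n/16000$. No hidden weight has been used so far.

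*One segment.* Let $u_1,\dots,u_s$ be a segment, numbered so that $u_s\in B$. Put $y_0=0$. Choose successively an open leaf $l_t$ of the star at $u_t$ such that

$$y_t=c(u_t)-c(l_t)-y_{t-1}$$

lies within $\frac1{50}$ of $\frac14$ for $t<s$, and within $\frac1{50}$ of $0$ for $t=s$. The weight that would hit the desired value exactly lies in $[0.46,0.77]$, and we take the leaf of its class. Thus $c(l_t)\in[0.44,0.79]$.

The variables $(-1)^t(c(l_t)-c(l))$, where $l$ runs through the hidden leaves at $u_t$, satisfy the hypothesis of Lemma 5.2. Apply it with $\theta=\xi-y_s$. Whenever it chooses the variable of a hidden leaf $l$, replace $l_t$ by $l$. The new values $y'_t$ satisfy

$$(-1)^t(y'_t-y_t)=\zeta_1+\dots+\zeta_t .$$

Hence $y_t'\ge0.23-0.1-\rho\ge\frac1{10}$ for $t<s$. Since $s$ is even, $|y'_s-\xi|\le\rho$. Every chosen leaf has weight at least $0.44-0.2-2\rho\ge\frac1{10}$.

Give the edge $u_tu_{t+1}$ the value $y'_t$, and give each leaf edge the weight of its leaf. The segment with its $s$ chosen leaves is then a $\frac1{10}$-block of balance $y'_s$.

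*All sets $U$.* Different segments have different hidden leaves. So they all fail with probability at most $e^{-NsD/200}\le e^{-\kappa n}$, where $\kappa>0$ is an absolute constant. There are at most $n(e/\varepsilon)^{\varepsilon n}$ pairs $(U,\xi)$. It remains to choose $\varepsilon$ with $\varepsilon\ln(e/\varepsilon)<\kappa/2$. □

### 5.4. The longest run.

**Theorem 5.5.** *There are absolute constants $d_0,\gamma,\Gamma>0$ such that, for $d_0\le d\le n/2$ and $500\le K\le\infty$, the instance $\mathcal G(n,d,K)$ satisfies w.h.p.*

$$\min\{K/500,\;2^{\gamma\sqrt{n\log d}}\}\;\le\;\Lambda\;\le\;\Gamma n^2\min\{K,\;2^{\Gamma\sqrt{n\log d}}\}.$$

*The lower bound is attained by a list run. In particular, if $K\ge n$, then $\log\Lambda=\Theta(\min\{\log K,\sqrt{n\log d}\})$.*

*Proof.* The bound $\Lambda=O(Kn^2)$ always holds, and w.h.p. there are at most $dn$ edges. Let $k$ be as in Theorem 5.1. If $K\ge2^{k+1}$, that theorem applies with $\phi=2$. If $K<2^{k+1}$, the bound $O(Kn^2)$ suffices. This proves the upper bound.

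For the lower bound, put $\gamma=\varepsilon/160$ and

$$\ell=\lceil\gamma\sqrt{n\log d}\,\rceil,\qquad L=\min\{\ell,\lfloor\log(K/250)\rfloor\}.$$

Let $\lambda$ be the largest element of $\mathbb D$ not exceeding $2^{-L}/250$. Then $\lambda\ge2^{-L}/500$. Put $\rho=\lambda/n$. For large $n$,

$$\frac{s\log D}{400}\ge\frac{\sqrt{n\log d}}{800}\ge\ell+\log(500n).$$

So Lemma 5.4 applies to $\rho$ and the targets $\lambda w(v)$, where $w$ is the weight function of the counter in §3.3. Reveal $G_1$ and all weights. Assume (5.1) and the conclusion of that lemma.

*Keeping the rest connected.* By Lemma 5.3, $G_1$ contains a path $R$ with $2m$ nodes. By (5.1), the set $R'$ of nodes without a $G_1$-neighbor in $R$ has fewer than $2m$ elements. Reveal the edges of $G_2$ that meet $R'$. For each node of $R'$ from which $V\setminus R'$ can be reached in $G$, mark the next node on a shortest path to $V\setminus R'$.

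Let $U_0$ consist of $R$, $R'$ and the marked nodes. Then $|U_0|\le6m\le\varepsilon n/2$. Every node outside $U_0$ has a neighbor in $R$. The component of $G$ that contains $R$ stays connected when any set of nodes outside $U_0$ is deleted.

*Choosing the blocks.* We choose blocks for $o,p_1,q_1,\dots,p_L,q_L$ in this order. For the current node $v$, Lemma 5.4 provides a block with balance within $\rho$ of $\lambda w(v)$ that avoids $U_0$ and all blocks tried before. The first block is accepted at once. A block $X$ for $p_i$ or $q_i$ is accepted if $G_2$ has an edge from $X_{p_{i-1}}\cap B$ to $X\cap A$ and an edge from $X\cap B$ to $X_{q_{i-1}}\cap A$. Otherwise we try again.

These pairs have not been examined in $G_2$ before. Each of the two edges is missing with probability at most

$$e^{-s^2d/n}\le e^{-4d/\log d}\le\tfrac18 .$$

So w.h.p. $4\ell$ trials yield the $2L\le2\ell$ required blocks. Together with the first block they use at most $(4\ell+1)\,2s\le80\gamma n=\varepsilon n/2$ nodes. Hence Lemma 5.4 applies throughout.

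*The run.* We have found a model of the counter with $\delta=\frac1{10}$. Its weights $w'(v)=\mathrm{bal}(X_v)$ satisfy

$$\sum_v|w'(v)-\lambda w(v)|\le(2L+1)\rho<\lambda .$$

Moreover $12\cdot2^L\lambda\le0.048<\delta/2$. Lemmas 3.3 and 3.1 give a list run of $2^{L+1}-2\ge2^L$ iterations, during which the $A$-nodes of $X_{p_L}$ are never in the tree solution. Lemma 2.1 extends it to the component of $R$. Finally, $2^L\ge\min\{K/500,\,2^\ell\}$. □

## 6. Summary.

The iteration bound $O(Kn^2)$ of Frahling and Faigle is best possible for $1\le K\le2^{n/20}$, and almost all instances from their dense test distributions attain it. A better bound for those distributions must therefore use the choice of the initial tree or of the entering edge. For large random weights on random graphs of sufficiently large average degree $d$, the longest run has $2^{\Theta(\sqrt{n\log d})}$ iterations.

The constant $d_0$ in our proof is far larger than the average degrees 10 and 50 of the sparse tests in [6]. We have also not analyzed a randomly ordered list, or the rule that maximizes the score $k_e$ of [6, §3.4.1] over all violated edges.
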